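# Sparse Codes, Global Diffusion: The Continuum Limit of the Sparse Coding Graph and its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shaban, Rabiee and Najibi proposed to code each basis of a dictionary by the other bases, to run a random walk on the resulting graph, and to read the outcome as a diffusion on the data manifold. For sparse codes this graph has no bandwidth and its neighborhoods do not grow, so the convergence theory of diffusion maps does not apply. We find its limit when the bases are sampled from a manifold of dimension $d\ge2$. For every fixed and sufficiently small $\ell^1$ penalty there is one giant component, and the kernel of the walk on it converges to a heat kernel. For large penalties the graph breaks into microscopic pieces. The main step is a connectivity theorem for sparse codes. It also shows that the sparse subspace clustering graph of random points in a subspace of fixed dimension is connected with probability tending to one.

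**Index Terms.** Sparse coding, $\ell^1$-graph, diffusion kernel, percolation, homogenization, subspace clustering.

## I. Introduction

### A. Coding Graphs

Sparse coding represents a unit vector $x$ through unit bases $b_j$ by solving
$$\min_c\ \tfrac12\Big|x-\sum_jc_jb_j\Big|^2+\lambda\|c\|_1,\qquad 0<\lambda<1.\tag{1}$$
Coding each basis by the others turns a dictionary into a weighted graph. This construction underlies the $\ell^1$-graph [2] and sparse subspace clustering (SSC) [3]. Yu, Zhang and Gong [4] observed that sparse codes tend to use nearby bases, which suggests that the graph reflects the geometry of the data.

The Local Similarities Global Coding (LSGC) method of Shaban, Rabiee and Najibi [1] builds on this idea. It spreads the code of a data point by a random walk on the graph of bases, with the aim of approximating the diffusion kernel [5]. The theorem in [1] compares the LSGC kernel with the walk on the same finite graph enlarged by two query points, and its proof uses Gaussian weights of fixed bandwidth. It leaves open whether a walk on sparse codes is related to any diffusion on the manifold.

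### B. The Small Window Problem

The usual limit theorems for data graphs [5]–[8] let the number of neighbors tend to infinity, so that a single step already averages over many points. A sparse code on a $d$-dimensional manifold typically has at most $d+1$ nonzero entries, however large the dictionary is. Three difficulties follow.

1) **Connectivity.** Nasihatkon and Hartley [9] proved that the noiseless SSC graph is connected in subspaces of dimension two and three, and gave counterexamples from dimension four on. Later guarantees exclude edges between different subspaces [10] or merge components afterwards [11].

2) **Lack of monotonicity.** Adding a basis can delete edges. This blocks the usual percolation arguments.

3) **Degenerate weights.** Coefficients can be arbitrarily small, and the walk can be trapped.

Limits with bounded mean degree are known in Euclidean space for Delaunay graphs [12] and supercritical geometric graphs [13]. The general theorem of [14] assumes irreducibility and allows the limiting diffusivity to vanish. Codes with an explicit locality penalty were related to Delaunay triangulations in [15], [16]. We know of no earlier continuum limit for the $\ell^1$-graph.

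### C. Paper Contributions

We prove that the walk on sparse codes approximates a heat kernel when $\lambda$ is small, and that it fails to do so when $\lambda$ is close to one. The penalty stays fixed as the dictionary grows. We also prove connectivity of the noiseless SSC graph for random points in every fixed dimension.

The new ingredient is a modification of the dictionary that can only add connections. One basis is replaced by a tiny cluster of a special shape. Such clusters occur spontaneously in a random sample, and they supply the independent extra edges needed for a sprinkling argument in the manner of Benjamini and Tassion [17]. The remaining steps adapt block renormalization [18], two-scale convergence in the mean [19], [20], and an energy estimate in the style of Boccardo and Gallouët [21].

Section II states the main result, Section III gives two applications, and Section IV concludes. The longer proofs are in the appendices.

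## II. Main Result

### A. The Random Walk on Sparse Codes

Let $M$ be a smooth, compact, connected submanifold of the unit sphere of $\mathbb R^D$, without boundary and of dimension $d\ge2$. Assume $M\cap(-M)=\emptyset$, as holds for nonnegative features. Let $p$ be a smooth positive probability density on $M$. The bases are independent samples from $p$, and their number is Poisson with mean $K$. Put $h=K^{-1/d}$.

Let $c^i$ be any measurably chosen solution of (1) for $x=b_i$, with $b_i$ removed from the dictionary. Define
$$w_{ij}=\frac{|c^i_j|}{1-\lambda},\qquad a_{ij}=\frac{w_{ij}+w_{ji}}2,\qquad m_i=\sum_ja_{ij},\qquad P_{ij}=\frac{a_{ij}}{m_i}.$$
The edges are the pairs with $a_{ij}>0$. The normalized matrix of [1] is $\tilde P_{ij}=a_{ij}/\sqrt{m_im_j}$. Constants $C$ and $O(\cdot)$ may depend on $M,p,\lambda$, but not on $K$.

**Lemma 1.** Let $x\in M$ be at a sufficiently small distance $\rho>0$ from a finite dictionary in $M$. Every solution $c$ of (1) is nonnegative and has $\|c\|_1=1-\lambda+O(\rho^2)$. It is supported on the bases nearest to a point $o\in\mathbb R^D$ with
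$$|o-x|\le\frac{\sqrt{1-\lambda}}{\lambda}\rho,\qquad x=\lambda o+(1-\lambda)\hat x+O(\rho^2),\tag{2}$$
where $\hat x=\sum_j c_jb_j/\|c\|_1$. In particular, it only uses bases within distance $\Lambda\rho$ of $x$, where $\Lambda=1+2\sqrt{1-\lambda}/\lambda$.

*Proof.* Put $v=\sum c_jb_j$ and $o=(x-v)/\lambda$. Optimality gives $|\langle o,b_j\rangle|\le1$, with $\langle o,b_j\rangle=\operatorname{sign}c_j$ on the support. Thus the signed active bases are nearest to $o$ among all $\pm b_j$.

Since $\|c\|_1\ge\langle x,v\rangle$, the objective is at least $\lambda-\lambda^2/2+\lambda^2|o-x|^2/2$. Giving the coefficient $1-\lambda$ to the nearest basis achieves $\lambda-\lambda^2/2+(1-\lambda)\rho^2/2$. This bounds $|o-x|$ and the support, and excludes negative signs and $c=0$.

Now $x=\lambda o+\|c\|_1\hat x$. Take the scalar product with $\hat x$. We have $\langle o,\hat x\rangle=1$, while $\langle x,\hat x\rangle$ and $|\hat x|^2$ are $1+O(\rho^2)$. The remaining claims follow. ∎

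Sparse codes are therefore local, and the doubling of bases used in [1] to remove signs has no effect here.

**Theorem 1.** There are $0<\lambda_0\le\lambda_1<1$, depending only on $d$, such that the following hold as $K\to\infty$.

(a) Let $\lambda<\lambda_0$. With probability tending to one, exactly one component $\mathcal C$ has Euclidean diameter greater than $K^{-1/(3d)}$. There are constants $\kappa>0$ and $\theta\in(0,1)$, depending only on $d$ and $\lambda$, such that $K^{-1}\sum_{i\in\mathcal C}m_i\to\theta$ in probability and, whenever $tK^{-2/d}\to\tau\in(0,\infty)$,
$$\frac1{K^2}\sum_{i,j\in\mathcal C}\Big|K(\tilde P^t)_{ij}-\frac{\sqrt{m_im_j}}{\theta}H_\tau(b_i,b_j)\Big|\to0\quad\text{in probability}.\tag{3}$$
Here $H_\tau$ is the kernel of $e^{-\tau\mathcal L}$ with respect to $p\,d\mathrm{vol}$, and
$$\mathcal Lf=-\frac{\kappa}{\theta p}\operatorname{div}\big(p^{1-2/d}\nabla f\big).$$

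(b) Let $\lambda>\lambda_1$. With probability tending to one, every component has diameter $O(K^{-1/d}\log K)$.

(c) For every $\lambda\in(0,1)$, the expected number of components with two vertices is at least a positive constant times $K$.

Up to a constant, $\mathcal L$ is the operator obtained from nearest neighbor graphs with a growing number of neighbors [6], [7].

### B. The Limiting Relation Matrix

Call a locally finite set $\omega\subset\mathbb R^d$ *generic* if its convex hull is $\mathbb R^d$, no $d+1$ of its points lie on a hyperplane, and no $d+2$ lie on a sphere. For $0\le\lambda<1$, a *flat code* of $y\in\omega$ is a probability vector $w_{y\cdot}$ supported on the points of $\omega\setminus\{y\}$ nearest to some point $o$, such that
$$y=\lambda o+(1-\lambda)\hat y,\qquad \hat y=\sum_{y'}w_{yy'}y'.\tag{4}$$
We say that $y$ *uses* $y'$ if $w_{yy'}>0$. These pairs form the *flat graph*.

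For $\lambda>0$, these are the optimality conditions for minimizing
$$(1-\lambda)|\hat y-y|^2+\lambda\sum_{y'} w_{yy'}|y'-y|^2$$
over probability vectors. Strict convexity determines $\hat y$, hence $o$, and genericity then determines the code. Its support lies within $2\rho(y)/\lambda$ of $y$, where $\rho(y)$ is the distance to the nearest other point. For $\lambda=0$, the code consists of the barycentric coordinates of $y$ in the Delaunay simplex of $\omega\setminus\{y\}$ that contains it.

From now on $\omega$ is a Poisson process of unit intensity, unless stated otherwise. Almost surely, all the points nearest to $o$ receive positive weight. Indeed, if there are $k+1$ of them, then $o$ lies in an affine space of dimension $d-k$. A zero weight puts $\hat y$ in one of dimension $k-1$. By (4), $y$ then lies in one of countably many hyperplanes determined by the other points.

For a function $U$ on $\omega$ with stationary increments, let $\mathsf e(U)$ be the expected value of $\frac12\sum_{y,y'}w_{yy'}(U(y')-U(y))^2$ per unit volume of $y$. The constants of Theorem 1 are
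$$\kappa=\inf_\chi\mathsf e(y_1+\chi),\qquad \theta=\text{expected sum of the }m_y\text{ over the infinite component, per unit volume}.\tag{5}$$
The infimum is over *correctors*, that is, bounded functions $\chi(y)=\chi_0(\omega-y)$. The positivity of both constants rests on the following result.

**Proposition 1.** Let $\lambda=0$. With probability tending to one as $n\to\infty$, any two points of $\omega\cap[-n,n]^d$ are joined by a path of the flat graph inside $[-2n,2n]^d$.

## III. Applications

### A. The LSGC Kernel

Let $l(x)$ solve (1) over the whole dictionary. The LSGC code of [1] is
$$\mathbf c^t(x)=\tilde P^{t-1}\tilde l(x),\qquad \tilde l_i(x)=\frac{l_i(x)}{\sqrt{\|l(x)\|_1\big((1-\lambda)m_i+l_i(x)\big)}}.$$

**Corollary 1.** Let $x,y$ be independent samples from $p$, independent of the bases. If $\lambda<\lambda_0$ and $2tK^{-2/d}\to\tau\in(0,\infty)$, then
$$K\,\mathbf c^t(x)^\top\mathbf c^t(y)-\theta^{-1}\beta(x)\beta(y)H_\tau(x,y)\to0$$
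in probability, where $\beta(x)=\sum_{i\in\mathcal C}\tilde l_i(x)\sqrt{m_i}$. If $\lambda>\lambda_1$, then with probability tending to one $\mathbf c^t(x)^\top\mathbf c^t(y)=0$ for all $t$.

The amplitude $\beta(x)$ does not depend on $t$. By Lemma 1 it is at most $1+o(1)$, and it is at least $1/2$ when $x$ uses only bases of $\mathcal C$.

The conclusion of [1] asks how the walk on the bases compares with the walk on all the data. For sampled dictionaries and $\lambda<\lambda_0$, Theorem 1 shows that $t$ steps on $K$ bases and $t(n/K)^{2/d}$ steps on $n$ data points approximate the same heat kernel.

### B. Subspace Clustering

By Theorem 1(c), a fixed positive penalty always creates many spurious components. Exact representation behaves differently.

**Theorem 2.** Fix $d\ge2$. Let $x_1,\dots,x_n$ be independent samples from a smooth positive density on the unit sphere of $\mathbb R^{d+1}$. For each $i$, minimize $\|c^i\|_1$ subject to $x_i=\sum_{j\ne i}c^i_jx_j$, and join $i$ to $j$ if $c^i_j\ne0$. This graph is connected with probability tending to one as $n\to\infty$.

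Consider such samples from finitely many subspaces. Whenever the SSC codes use only points of their own subspace, as they do for independent subspaces [3], the components of the graph are exactly the true clusters, with probability tending to one.

## IV. Conclusion

For a sampled dictionary and a small penalty, the random walk on sparse codes approximates a diffusion on the data manifold, although each basis has only a few neighbors. A large penalty destroys this property.

The proof gives no rate of convergence and no useful numerical value of $\lambda_0$. It does not show that there is a single critical penalty. It also uses the independence of the bases, so dictionaries obtained by optimization remain open.

## Appendix A: Windows and Blocks

### A. Windows

Let $0<\varepsilon\le1$. An *$\varepsilon$-window* of a probability vector $w_{y\cdot}$ on $\omega\setminus\{y\}$ is a closed convex set $O$ such that:

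- $\bar B(o,r)\subset O\subset\bar B(o,(1+\varepsilon)r)$ for some $o$ and $r$;
- $O$ contains $y$ and the support of $w_{y\cdot}$;
- the interior of $O$ contains no point of $\omega\setminus\{y\}$.

If also $|\hat y-y|\le\varepsilon r$, we call the vector an *$\varepsilon$-code*.

Tile $\mathbb R^d$ by blocks $Q_z=Lz+[-L/2,L/2)^d$, and write $kQ$ for the concentric dilate of a block $Q$. Call $Q$ *dense* if every open ball of radius $L/100$ centered in $9Q$ contains at least two points. Then
$$\text{every window meeting }8Q\text{ has diameter at most }L/25.\tag{6}$$
Otherwise $r>L/100$. Shrinking $B(o,r)$ toward a point of $O\cap8Q$ would then give a ball of radius $L/100$ inside $O$, centered in $9Q$. We draw edges as segments, so (6) also bounds every edge that meets $8Q$.

### B. Charts

We use charts $\psi:V\to M$, with $V$ a ball, that carry Lebesgue measure to $p\,d\mathrm{vol}$. To obtain one, correct the Jacobian of any chart by integrating along one coordinate. The pulled back metric $g_x$ satisfies $\det g_x=p^{-2}$.

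After a linear change of determinant one and a shrinking of $V$, the metric $g_x$ is as close as we like to a fixed multiple of the Euclidean metric. Choose finitely many charts and balls $V'\Subset V$ whose images cover $M$. Statements about a chart refer to a fixed compact neighborhood of $\overline{V'}$ in $V$.

The bases in a chart can be written as $\psi(x_K+hy)$, $y\in\omega$, for any given origin $x_K$. Here $\omega$ is extended independently beyond the chart. Let $\mathcal A_K$ be the event that every ball of radius $h\log K$ in $M$ contains at least two bases. Its probability tends to one, and we work on this event.

**Lemma 2.** Given $\varepsilon$, the charts can be chosen so that the following hold for each $\lambda\in(0,1)$ and large $K$.

(i) In the coordinates $y$, each normalized code $c^i/\|c^i\|_1$ has an $\varepsilon$-window with $|\hat y-y|\le3\lambda r$. It is supported within $C\rho(y)$ of $y$. The same holds for flat codes computed in any metric $g_x$.

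(ii) Let $x_K\to x$. With probability tending to one, the edges meeting a given bounded set are those of the flat graph of $\omega$ in the metric $g_x$. Their weights converge in probability.

*Proof.* (i) Take the ball about the point $o$ of Lemma 1 whose boundary contains the active bases. By (2), its radius is comparable to $\rho$, it contains the coded basis, and its center is within $O(\rho^2)$ of $M$. Its preimage under $\psi$ is convex, because $|\psi-o|^2$ has positive definite Hessian nearby. The preimage is a ball of the local metric up to relative error $O(\rho)$. Equation (2) gives the bound on $|\hat y-y|$. For flat codes, use (4).

(ii) For fixed $y$, the rescaled centers and supports are bounded. By (2), each subsequential limit satisfies (4) in the metric $g_x$. Uniqueness gives convergence of centers and weights. The supports eventually agree, because all points nearest to the limiting center have positive weight. Finally, almost surely only finitely many $y$ lie within $C\rho(y)$ of a given bounded set. ∎

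The support bound also dominates the sum of the $m_i$ over a block by a stationary random variable with all moments finite.

### C. Good and Bad Blocks

Suppose blocks are declared good or bad by a translation invariant rule that looks only at $10Q_z$, with independence between disjoint unions of blocks. Call two blocks $*$-adjacent if they touch. Lattice paths use nearest neighbor steps.

For a $*$-connected component $A$ of bad blocks, let $\bar A$ be its union with the finite lattice components of its complement. Call a block *outer* if it lies in no $\bar A$. Put
$$\Delta_z=1+\max\{\operatorname{diam}A:z\in\bar A\},\qquad\max\emptyset=0,$$
with distances between indices measured in the sup norm. There is $\delta_0(d)>0$ such that the following hold if $\mathbb P(\text{bad})\le\delta_0$.

**(B1)** $\Delta_z$ has an exponential tail.

Indeed, at most $C^k$ $*$-connected sets of size $k$ contain a given block, and each includes at least $k/19^d$ independent blocks.

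**(B2)** If a lattice path $\pi$ joins two outer blocks, then a path of good blocks joins them within distance $\max_{z\in\pi}\Delta_z$ of $\pi$.

We use Kesten's lemma [22, Lemma 2.23], [23]. For a finite $*$-connected set $A\subset\mathbb Z^d$, the sites that are $*$-adjacent to $A$ and lie in the infinite component of its complement form a lattice connected set. For each bad component met by $\pi$, replace the part between the first and last visits by a path in this set.

**(B3)** A lattice path from $z$ that reaches distance $\Delta_z$ contains an outer block within that distance of $z$.

If $z$ is not outer, take a maximal $\bar A\ni z$. The first block of the path outside $\bar A$ is good and adjacent to $A$. If it lay in a finite component of the complement of another bad component $A'$, so would all of $A$. This would contradict maximality.

## Appendix B: Proof of Proposition 1

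Here $\lambda=0$, and $n$ and $L/2$ are integers. The flat graph of a generic set has no finite component, since each point is interior to the convex hull of the points it uses.

### A. A Modification That Only Adds Connections

We first record a *midpoint rule*. Suppose $y$ is the midpoint of two points of a configuration, and all other points are strictly farther from $y$. Among probability vectors with barycenter $y$, a flat code minimizes $\sum w_{yy'}|y'-o|^2$, and hence $\sum w_{yy'}|y'-y|^2$. It is therefore $(\frac12,\frac12)$ on those two points, even without genericity. When windows are bounded, limits of flat codes are flat codes. So $y$ still uses both points after a sufficiently small perturbation.

Let $\Gamma_k$ consist of the points of $\mathbb Z^d$ of norm at most $k$, together with the midpoints of the unit edges between them. Tile space by *cells* of side $\sigma$, where $1/\sigma$ is an integer. A *knot* is obtained by placing $\frac{\sigma}{3k}\Gamma_k$ at the center of a cell and moving each point by less than $\eta$.

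For $y$ in a generic set $\omega_0$, let $T(y)$ be the points it uses and $N(y)$ its Delaunay neighbors. Then $T(y)\subset N(y)$. To see this, shrink the circumball of $T(y)$ toward any one vertex until $y$ reaches its boundary.

**Lemma 3.** Suppose every open ball of radius $L/200$ centered in $9Q$ contains at least two points of the generic set $\omega_0$. The following holds for all large $k$, then all small $\sigma$, then all small $\eta$.

Replace any of the points of $\omega_0\cap10Q$ by knots in their cells, keeping the configuration generic. Write $S_y$ for $\{y\}$ or for the knot that replaces it. For every $y\in\omega_0\cap5Q$:

1. The flat graph restricted to $S_y$ is connected.
2. The set of $y'\ne y$ such that a point of $S_y$ uses a point of $S_{y'}$ is $T(y)$ if $y$ was kept, and $N(y)$ if $y$ was replaced.

*Proof.* For small $\sigma$ the block stays dense, so all relevant circumballs are bounded by (6). To prove item 2, it suffices to consider sequences with $\sigma\to0$ and $\eta/\sigma\to0$ along which the balls and weights converge.

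If $y$ is kept, its code converges to its unique flat code in $\omega_0$, and its ball converges to the circumball of $T(y)$. By genericity, it eventually uses exactly the sets $S_{y'}$ with $y'\in T(y)$.

Suppose $y$ is replaced and a point $u\in S_y$ uses a point of $S_{y''}$, with $y''\ne y$. The open circumball of $u$ contains $u$ and no other point. The limiting ball therefore has no point of $\omega_0$ in its interior, and has $y$ and $y''$ on its boundary. Hence $y''\in N(y)$.

Conversely, let $y'\in N(y)$. Choose a unit vector $v$ pointing from $y$ to the relative interior of the Voronoi facet between $y$ and $y'$. Let $q$ be a vertex of the convex hull of $\Gamma_k$ that maximizes $\langle v,\cdot\rangle$, and let $u$ be the corresponding point of the knot. It is an extreme point of the knot, so it uses a point of some other set $S_{y''}$.

Let $o$ be the center of the limiting ball and put $v'=(o-y)/|o-y|$. The point $u$ is closer to the center of its ball than all other points of the knot. Dividing these inequalities by $\sigma$ and passing to the limit shows that $q$ also maximizes $\langle v',\cdot\rangle$ on $\Gamma_k$. Both maxima are at least $k-\sqrt d$, so $|v-v'|=O(k^{-1/2})$.

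Now $o$ lies on the boundary of the Voronoi cell of $y$, in the direction $v'$. For large $k$ it is thus in the relative interior of the chosen facet, which forces $y''=y'$. This proves item 2.

Finally, fix $\sigma$ and decrease $\eta$. By the midpoint rule, each midpoint in a knot uses both ends of its edge. This proves item 1. ∎

### B. Independent Switches

Let $p_1$ and $p_2>0$ be the probabilities that the Poisson content of a cell is a single point and a knot, respectively. We generate $\omega$ in two stages.

First take a Poisson process, and replace the content of every cell that holds exactly a knot by one uniform point. Call the result $\omega_0$. Then give each cell with exactly one point an independent knot, drawn from the conditional Poisson law, and an independent *switch*. The switch is on with probability $p_*=p_2/(p_1+p_2)$, in which case the knot replaces the point. The outcome is again Poisson.

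Declare $Q_z$ good if $\omega_0\cap10Q_z$ has at most one point per cell and satisfies the hypothesis and conclusion of Lemma 3. On a bounded set, $\omega_0$ agrees with the initial Poisson process with probability tending to one as $\sigma\to0$. By Lemma 3 and Fatou's lemma, we can choose $L,k,\sigma,\eta$, in this order, so that $\mathbb P(\text{bad})\le\delta_0$.

In what follows, unions are over good blocks. Call the points of $\omega_0$ in $\bigcup2Q_z$ *free*. Condition on everything except their switches, and contract each $S_y$ with $y\in\bigcup4Q_z$ to one vertex. By item 1 of Lemma 3, this does not change connectivity.

Item 2 describes the edges leaving the vertices in $\bigcup3Q_z$. By (6), the window of any other point misses $\bigcup2Q_z$, so its code does not depend on the free switches. The contracted graph is therefore
$$G_0\ \cup\ \{yy':\ y\text{ is free and switched on},\ y'\in N(y)\},$$
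where $G_0$ is the graph with all free switches off. The graph $G_0$ has no finite component.

### C. Merging the Components

With probability tending to one, $[-3n,3n]^d$ contains $O(n^d)$ vertices, and all blocks meeting it have $\Delta_z\le\log^2n$. By (B3) and (6), edges there have length $O(\log^2n)$.

Put $J=\lceil(d+1)\log_2n\rceil$. Turn on the free switches in $J$ independent rounds, each with probability $p'$, where $(1-p')^J=1-p_*$. Thus $p'\ge p_*/J$. Let $G_j$ be the graph after $j$ rounds, restricted to $[-2n,2n]^d$. Let $I_j$ be the centered cube of half side $3n/2-jn/(2J)$, and let $\nu_j$ count the components of $G_j$ that meet $I_j$.

Suppose two components $A\neq A'$ of $G_j$ meet $I_{j+1}$. Both contain paths crossing $I_j\setminus I_{j+1}$. This region contains $\lfloor\sqrt n\rfloor$ concentric cube surfaces at distance at least $n^{1/3}$ from each other and from its boundary.

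By (B3) and (6), near each surface both paths have a vertex in the double of an outer block. The surface is connected because $d\ge2$. By (B2), the two blocks are joined by good blocks within $O(\log^2n)$ of the surface. Follow a curve through these blocks and list the Voronoi cells of $\omega_0$ that it crosses. This gives a Delaunay path of free points from $A$ to $A'$. The path contains a free point $y\in A$ with a neighbor in $N(y)\setminus A$.

Different surfaces give different points $y$. Hence, with conditional probability at least $1-(1-p')^{\lfloor\sqrt n\rfloor}$, the next round merges $A$ with another component that meets $I_j$. A union bound over components and rounds gives
$$\nu_{j+1}\le\max(1,\nu_j/2)\quad\text{for all }j<J,$$
with probability tending to one. Since $\nu_0\le2^J$ and $I_J=[-n,n]^d$, the proposition follows. ∎

## Appendix C: Proof of Theorem 1

### A. A Skeleton of Firm Edges

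For $\lambda=0$, the flat graph has odd cycles. Take a small regular pentagon and divide each side into three equal parts. By the midpoint rule, the fifteen points form a cycle if all other points are far enough away, and this persists under small perturbations. Such a configuration has positive probability. By ergodicity, a large block contains one with high probability.

Call $yy'$ *firm* if every $\varepsilon$-code of $y$ gives weight at least $\varepsilon$ to $y'$, or if this holds with $y,y'$ exchanged. We now use new blocks. Declare $Q$ good if:

- it is dense, and $10Q$ contains at most $1/\varepsilon$ points;
- any two points in $3Q$ are joined inside $6Q$ by a walk of firm edges whose length is even and at most $1/\varepsilon$.

By (6), this depends only on $\omega\cap10Q$. In a dense block, $\varepsilon$-codes converge as $\varepsilon\to0$ to the flat code with $\lambda=0$, by compactness and uniqueness. Thus each edge of that flat graph in $6Q$ is firm for small $\varepsilon$. By Proposition 1 and the odd cycles, we can choose $L$ and then $\varepsilon$, depending only on $d$, so that $\mathbb P(\text{bad})\le\delta_0$.

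Set $\lambda_0=\varepsilon/3$ and let $\lambda<\lambda_0$. By Lemma 2, both the normalized sparse codes and the flat codes in the metrics $g_x$ are $\varepsilon$-codes.

For each $z$, choose a nearest outer block, breaking ties lexicographically. Let $\gamma_z$ be the point of $\omega$ nearest to its center. By (B1)–(B3) and (6), there are stationary variables $\ell_z\ge1$, with all moments finite, such that the following hold in any graph of $\varepsilon$-codes.

**(S1)** For adjacent $z,z'$, an even walk of firm edges, determined by $\omega$, joins $\gamma_z$ to $\gamma_{z'}$. It has at most $\ell_z$ steps and stays within $\ell_z$ of $Lz$. Its vertices have at most $1/\varepsilon$ neighbors.

**(S2)** Every component that meets $Q_z$ and leaves $B(Lz,\ell_z)$ contains $\gamma_z$.

These statements use only the codes within $O(\ell_z)$ of $Lz$. In particular, each flat graph has a unique infinite component, which contains all the $\gamma_z$.

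Add to $\mathcal A_K$ the condition that $\ell_z\le h^{-1/2}$ throughout the charts. Its probability still tends to one. In each chart, all the $\gamma_z$ then lie in one component, and the other components have diameter $O(h^{1/2})$ in $M$. Overlapping charts share their large component. Since $M$ is connected, this gives $\mathcal C$. Off $\mathcal A_K$, put $\mathcal C=\emptyset$.

Let $\mu=K^{-1}\sum_{i\in\mathcal C}m_i\delta_{b_i}$. Norms and scalar products of functions on $\mathcal C$ refer to $\mu$. Put
$$\mathcal E(u)=h^{-2}\langle u,(I-P)u\rangle,\qquad \mathcal E_2(u)=h^{-2}\langle u,(I-P^2)u\rangle\le2\mathcal E(u).$$
Extend $u$ by zero outside $\mathcal C$, and define
$$\mathcal D_z(u)=\sum_{k\in Q_z}\frac1{2m_k}\sum_{i,j}a_{ki}a_{kj}(u_i-u_j)^2.$$
Then $h^{d-2}\sum_z\mathcal D_z(u)\le\mathcal E_2(u)$. Taking the walk of (S1) two steps at a time gives
$$|u(\gamma_z)-u(\gamma_{z'})|\le C\ell_z\max_{|z''-z|\le\ell_z}\mathcal D_{z''}(u)^{1/2}.\tag{7}$$
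For $1<q<2$, the stationary variables $\sum_z\ell_z^q\mathbf 1\{|z-z''|\le\ell_z\}$ have all moments finite. Hölder's inequality therefore yields
$$h^d\sum_{z\sim z'}\Big|\frac{u(\gamma_z)-u(\gamma_{z'})}h\Big|^q+h^d\sum_z|u(\gamma_z)|^q\le Z_K\big(\mathcal E_2(u)+\|u\|_2^2\big)^{q/2}.\tag{8}$$
Here $Z_K$ does not depend on $u$, and each of its moments is bounded in $K$.

### B. The Effective Energy

Call a quantity *covariant* if it is unchanged when $\omega$ and its other arguments are translated by the same element of $L\mathbb Z^d$. For functions with covariant increments, define $\mathsf e$ by averaging over $Q_0$.

In the flat graph, (7) gives
$$\mathbb E|U(\gamma_{e_k})-U(\gamma_0)|\le C\,\mathsf e(U)^{1/2}.$$
For $U=y_1+\chi$, the expected increment in the direction $e_1$ is $L$. Hence $\kappa>0$. Clearly $\kappa<\infty$ and $\theta>0$.

Flat codes are invariant under similarities. A linear change of variables of determinant one therefore shows that, in the metric $g$, the constant $\theta$ is unchanged and
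$$\inf_\chi\mathsf e(\zeta\cdot y+\chi)=\kappa(\det g)^{1/d}\,\zeta^\top g^{-1}\zeta.\tag{9}$$
If $g=g_x$ and $\zeta$ is the differential of a function $u$ in the chart, the right side is $\kappa p^{-2/d}|\nabla u|^2$.

**Lemma 4.** Let $U$ be a function on the infinite component, with covariant increments and finite energy. Define $\zeta$ by $L\zeta_k=\mathbb E[U(\gamma_{e_k})-U(\gamma_0)]$. Then $\mathsf e(U)$ is at least the quantity in (9).

*Proof.* Put $W=U-\zeta\cdot y$. The increments of $z\mapsto W(\gamma_z)$ are stationary, integrable and centered. The ergodic theorem along each coordinate axis gives
$$\mathbb E|W(\gamma_z)-W(\gamma_0)|=o(|z|).\tag{10}$$
Write $[\,\cdot\,]_n$ for truncation to $[-n,n]$. On the infinite component, let $\chi_n(y)$ be the average of $[W(y)-W(\gamma_z)]_n$ over the $(2n+1)^d$ blocks $z$ centered at the block of $y$. On a finite component with centroid $\bar y$, put $\chi_n(y)=[\zeta\cdot(\bar y-y)]_n$.

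Along an edge $yy'$ of the infinite component, split the increment of $\chi_n$ into two terms. The first keeps the averaging region fixed. It is bounded by $|W(y')-W(y)|$ and, by (10), converges to $W(y')-W(y)$ in probability. The second changes the region, which affects $O(n^{d-1}(1+|y-y'|))$ summands. It is bounded by $C(1+|y-y'|)$ and, by (10), tends to zero in probability.

On finite components, the increments of $\zeta\cdot y+\chi_n$ are bounded by $2|\zeta||y-y'|$ and eventually vanish. Dominated convergence gives $\mathsf e(\zeta\cdot y+\chi_n)\to\mathsf e(U)$.

Each $\chi_n$ is bounded and covariant. Averaging over translations of the grid turns it into a corrector and, by convexity, does not increase the energy. ∎

### C. Convergence of the Semigroup

**Unfolding.** Fix a chart. For $x\in V'$, take as origin the nearest point $x_K$ of $hL\mathbb Z^d$. Let $\omega'$ collect the randomness independent of $\omega$. A quantity $F_i$ attached to the bases becomes a function $F(x,\omega,\omega',y)$. For continuous $\varphi$ supported in $\psi(V')$,
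$$\mathbb E\frac1K\sum_i\varphi(b_i)F_i=\int\varphi(\psi(x))\,L^{-d}\,\mathbb E\sum_{y\in\omega\cap Q_0}F\ dx+o(1),\tag{11}$$
provided $\mathbb EK^{-1}\sum_i|F_i|$ is bounded. Replacing $(x,\omega,y)$ by $(x+hLz,\omega-Lz,y-Lz)$ leaves $F$ unchanged. Since $hLz\to0$, weak limits of such functions are covariant.

By Lemma 2(ii), the indicator of $\mathcal C$ converges in measure to the indicator of the infinite component of the flat $g_x$-graph. Indeed, a finite component persists for large $K$, and so does a path to $\gamma_0$. By domination, $m_i\mathbf 1_{\mathcal C}(i)$ converges in $L^1$. Approximate its limit by bounded functions depending on a bounded part of $\omega$. Independence of distant blocks then gives
$$\mu\to\theta p\,d\mathrm{vol}\quad\text{weakly, in probability}.\tag{12}$$

Fix a smooth function $f$ and define
$$J_K(u)=\mathcal E(u)+\|u-f\|_2^2,\qquad J(u)=\kappa\int_M|\nabla u|^2p^{1-2/d}+\theta\int_M(u-f)^2p.$$
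Their minimizers are $u_K=G_Kf$ and $v=Gf$, where
$$G_K=(I+h^{-2}(I-P))^{-1},\qquad G=(I+\mathcal L)^{-1}.$$
The function $v$ is smooth. Also $|u_K|\le\|f\|_\infty$ and $\mathbb E\,\mathcal E(u_K)\le\mathbb EJ_K(0)\le C$.

**Lower bound.** Pass to a subsequence realizing $\liminf\mathbb EJ_K(u_K)$. Along a further subsequence, the unfolded $u_K$ converge weak-$*$ in every chart. We may also assume that the fields
$$\sqrt{w_{ij}}\,\frac{u_K(j)-u_K(i)}h$$
converge weakly in $L^2$ when the initial vertex ranges over any bounded set. Average the limits over $\omega'$. Write them as $u$ and, on the edges of the flat graph, as $\sqrt{w_{yy'}}\,\xi(y,y')$.

Linear identities along finite walks pass to the limit. To check this, restrict to the event that the limiting weights on the walk exceed some $\delta>0$, and multiply by the indicator that the actual weights exceed $\delta/2$. By Lemma 2(ii), this indicator tends to one in measure on that event.

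It follows that $\xi$ sums to zero around closed walks. Hence it is the increment of a function $U$ on the infinite component. It also follows that $u$ is constant on that component. By covariance and ergodicity, this constant is a deterministic function $u(x)$. It does not depend on the chart, because $\theta up\,d\mathrm{vol}$ is the weak limit of the measures $\mathbb E[u_K\mu]$.

By (8), the quotients $(u_K(\gamma_{e_k})-u_K(\gamma_0))/h$ are bounded in $L^q$. Summing along the walk of (S1) identifies their weak limit, averaged over $\omega'$, as $U(\gamma_{e_k})-U(\gamma_0)$. Their expectations are the difference quotients
$$\frac{\bar u_K(x+hLe_k)-\bar u_K(x)}h,\qquad \bar u_K(x)=\mathbb Eu_K(x,\omega,\omega',\gamma_0),$$
and $\bar u_K$ converges weakly to $u$. Thus $u\in W^{1,q}$ and $L\,\partial_ku=\mathbb E[U(\gamma_{e_k})-U(\gamma_0)]$.

Apply Lemma 4 for almost every $x$. Weak lower semicontinuity, Jensen's inequality for the average over $\omega'$, and (11) with a partition of unity give
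$$\liminf\mathbb EJ_K(u_K)\ge J(u)\ge J(v).\tag{13}$$

**Upper bound.** Fix $\eta>0$. At each point of $M$, choose a corrector within $\eta$ of the infimum (9), with $\zeta$ the differential of $v$. By dominated convergence, we may take it to depend only on a bounded neighborhood of $y$. The same corrector is within $2\eta$ of the infimum at nearby points, since flat codes are almost surely continuous at each given metric.

Choose a finite smooth partition of unity $\varphi_k$ subordinate to these neighborhoods, with correctors $\chi_k$. Put
$$v_K=v+h\sum_k\varphi_k\chi_k.$$
Along an edge $ij$, its increment is a convex combination of the increments of the functions $v+h\chi_k$, up to $O(h|b_i-b_j|)$. Convexity, Lemma 2 and (11) give
$$\limsup\mathbb EJ_K(v_K)\le J(v)+2\eta.$$
Since $\|v_K-u_K\|_2^2\le J_K(v_K)-J_K(u_K)$, comparison with (13) shows that $\|G_Kf-Gf\|_2\to0$ in probability.

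**From resolvents to powers.** Iteration gives the same convergence for polynomials in $G_K$ and $G$. By Weierstrass approximation and (12), it holds for $e^{-\tau h^{-2}(I-P)}$ and $e^{-\tau\mathcal L}$. If $th^2\to\tau\ge0$, then
$$\sup_{0\le s\le2h^{-2}}\frac{|(1-h^2s)^t-e^{-\tau s}|}{1+s}\to0.$$
Moreover, $f$ is approximated by $G_K(f+\mathcal Lf)$. The spectral theorem now gives
$$\|P^tf-e^{-\tau\mathcal L}f\|_2\to0\quad\text{in probability}.\tag{14}$$
Uniform approximation extends (14) to continuous $f$.

### D. Convergence of the Kernel

Let $v^i_s(j)=K(P^s)_{ij}/m_j$. This is a probability density with respect to $\mu$, and reversibility gives $v^i_{s+1}=Pv^i_s$. Fix $0<\delta<\tau/4$. Choose $i$ according to $\mu/\mu(\mathcal C)$, and choose the integer $s$ uniformly in $[0,\delta h^{-2}]$.

**Lemma 5.** For each $\eta>0$ there is a finite deterministic family $\mathcal F\subset C(M)$ with the following property. For large $K$, with probability at least $1-\eta$, some $F\in\mathcal F$ satisfies $\|v^i_s-F\|_1\le\eta$.

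*Proof.* Put $\alpha=2+2/d$ and $u=(v^i_s)^{1/\alpha}$. On any probability space, interpolation of $L^2$ between $L^1$ and $L^\alpha$ gives, for $u\ge0$,
$$\|u\|_\alpha^2-\|u\|_2^2\ge c\operatorname{Var}(u),$$
with $c=c(d)>0$. Apply this to each row of $P$ and integrate. We obtain
$$\int(v^i_{s+1})^{2/\alpha}d\mu-\int(v^i_s)^{2/\alpha}d\mu\ge c\,h^2\mathcal E_2(u).$$
Each integral is at most $\mu(\mathcal C)^{1-2/\alpha}$. Summing over $s$ shows that $\mathcal E_2(u)$ is bounded in probability. Also $\|u\|_\alpha=1$.

In a chart, let $\bar u$ equal $u(\gamma_z)$ on block $z$. Choose $q<2$ and $\alpha'$ with $\alpha<\alpha'<dq/(d-q)$. By (8), the multilinear interpolant of these values is bounded in probability in $W^{1,q}$. Its difference from $\bar u$ tends to zero in $L^q$ and is bounded in $L^{dq/(d-q)}$.

By the Rellich–Kondrachov theorem, $\bar u$ is therefore, with high probability, as close as we like in $L^{\alpha'}(V')$ to a member of a fixed finite family of nonnegative continuous functions. Block masses have all moments. So Hölder's inequality gives the same conclusion in $L^\alpha(\mu)$ on the chart. Fix these finite families.

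Let $\mathcal C_N$ be the set of vertices $j\in\mathcal C$ with the following property in every chart whose $\psi(V')$ contains them. The block $z$ of $j$ has total mass at most $N$, and every function $f$ on $\mathcal C$ satisfies
$$|f(j)-f(\gamma_z)|^2\le N\sum_{|z'-z|\le N}\mathcal D_{z'}(f).$$
For fixed $N$, on each chart,
$$\int_{\mathcal C_N}|u-\bar u|^\alpha d\mu\le C_Nh^d\big(h^{2-d}\mathcal E_2(u)\big)^{\alpha/2}=C_Nh^{1+2/d}\mathcal E_2(u)^{\alpha/2},$$
which tends to zero in probability.

The infinite flat component has an odd cycle, because a good block joins adjacent points by an even walk. Each of its vertices is thus joined to $\gamma_z$ by an even walk. By Lemma 2(ii),
$$\lim_{N\to\infty}\limsup_{K\to\infty}\mathbb E\mu(\mathcal C\setminus\mathcal C_N)=0.$$
The members of our finite families consequently have small norm outside $\mathcal C_N$. So does $u$, because stationarity gives
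$$\int\!\!\int_{\mathcal C\setminus\mathcal C_N}v^i_s\,d\mu\,d\mu(i)=\mu(\mathcal C\setminus\mathcal C_N).$$

Combine the approximants from the charts by a partition of unity. This approximates $u$ in $L^\alpha(\mu)$. Taking $\alpha$-th powers proves the lemma. ∎

The operator $P$ contracts $L^1(\mu)$. Since (14) holds along every sequence of times, it also applies to our random time $t-s$. On the event of Lemma 5, the density $v^i_t=P^{t-s}v^i_s$ is thus within $\eta+o(1)$ in $L^1(\mu)$ of $e^{-\tau'\mathcal L}F$, where $\tau'=(t-s)h^2$. Here and below, $o(1)$ is in probability.

By (12) and the smoothness of $H$, uniformly in $y\in M$,
$$\begin{aligned}\theta\,e^{-\tau'\mathcal L}F(y)&=\sum_j(P^s)_{ij}H_{\tau'}(b_j,y)+O(\eta)+o(1)\\&=H_\tau(b_i,y)+O\Big(\eta+\delta+\sum_j(P^s)_{ij}|b_j-b_i|\Big)+o(1).\end{aligned}$$
The implied constants depend on $\tau$, but not on $\eta$ or $\delta$. Apply the operator inequality $I-P^s\le s(I-P)$ to the coordinate functions. With Lemma 1, it gives
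$$\mathbb E\int\sum_j(P^s)_{ij}|b_j-b_i|^2d\mu(i)\le C\delta.$$

Let $K\to\infty$, and then $\eta,\delta\to0$. The quantity $\|v^i_t-H_\tau(b_i,\cdot)/\theta\|_1$ is at most $1+C\mu(\mathcal C)$, so
$$\iint\big|v^i_t(j)-H_\tau(b_i,b_j)/\theta\big|\,d\mu(i)\,d\mu(j)\to0$$
in probability. Since $K(\tilde P^t)_{ij}=\sqrt{m_im_j}\,v^i_t(j)$ and $m_i\ge1/3$, this implies (3).

### E. Parts (b) and (c)

For (b), choose blocks once more. Declare $Q$ good if:

- it is dense;
- the nearest neighbor graph has no path from $2Q$ to the complement of $5Q$;
- for each point of $7Q$, the second nearest point is more than $1+\varepsilon$ times as far away as the nearest.

The second condition holds with high probability for large $L$, by the descending chain argument of Häggström and Meester [24]. With high probability, all nearest neighbor distances in $7Q$ are at most $\log L$. A crossing path then contains a directed path of $k=\lfloor L/(2\log L)\rfloor$ steps with decreasing lengths. The expected number of these is at most $(7L)^d(C\log^dL)^k/k!$, which tends to zero.

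We can therefore choose $L$ and then $\varepsilon$ so that $\mathbb P(\text{bad})\le\delta_0$. As $\lambda\to1$, the constant $\Lambda$ of Lemma 1 tends to one. Hence, for $\lambda$ above some $\lambda_1(d)<1$ and for small charts, each basis in $7Q$ uses only its nearest neighbor whenever $Q$ is good. By (6), a component with an edge meeting a good block $Q$ stays in $5Q$. By (B3), a component meeting $Q_z$ has diameter $O(\Delta_z)$ in the coordinates $y$. Now (B1) and a union bound prove (b).

For (c), take $R>1+4/\lambda$ large. With positive probability, every point $y$ outside $B(0,R)$ has another such point at distance less than $\lambda(|y|-1)/2$. Independently, with positive probability, $B(0,R)$ contains exactly two points, both in $B(0,1)$. Flat codes are supported within $2\rho(y)/\lambda$, so these two points form a component. Lemma 2(ii) and (11) give (c). The total mass per unit volume is one, so this also shows that $\theta<1$. ∎

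## Appendix D: Proofs of the Applications

*Proof of Corollary 1.* We have
$$\mathbf c^t(x)^\top\mathbf c^t(y)=\sum_{i,j}\tilde l_i(x)(\tilde P^{2t-2})_{ij}\tilde l_j(y),\qquad0\le\tilde l_i\le1.$$
By Lemma 1, both codes are supported within $Nh$ of their query points, with probability as close to one as we like when $N$ is large. Components of diameter $o(1)$ then contribute nothing, except on an event of vanishing probability. This proves the claim for $\lambda>\lambda_1$.

Let $\lambda<\lambda_0$. Given the bases, the probability that $|x-b_i|\le Nh$ and $|y-b_j|\le Nh$ is at most $C_NK^{-2}$. On the event above, the conditional mean error made by substituting the approximation (3) is thus at most $C_N$ times the left side of (3). Replacing $H_\tau(b_i,b_j)$ by $H_\tau(x,y)$ adds $O(Nh)$. ∎

*Proof of Theorem 2.* Form the graph on the $2n$ points $\pm x_i$ in which $\pm x_i$ is joined to $\pm\operatorname{sign}(c^i_j)x_j$. It suffices to prove that this graph is connected.

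Linear programming duality gives a vector $o$ with $|\langle o,x_j\rangle|\le1$ for $j\ne i$, and with $\langle o,x_j\rangle=\operatorname{sign}c^i_j$ on the support. Also $\langle o,x_i\rangle=\|c^i\|_1\ge1$. The cap $\{\langle o,\cdot\rangle\ge1\}$ thus contains $x_i$ and its signed support, and has no other signed point in its interior.

With probability tending to one, all these caps have radius $r\le n^{-1/d}\log n$. The barycenter of the normalized code is $x_i/\|c^i\|_1$, which is within $O(r^2)$ of $x_i$. In small charts, the normalized codes are therefore $\varepsilon$-codes, with the $\varepsilon$ of Appendix C-A.

Choose each chart disjoint from its antipodal image and of mass at most $1/2$ for the density $p(x)+p(-x)$. The signed points in it form a binomial process. Its law has a bounded density with respect to the Poisson law of the same intensity, by Stirling's formula. Hence the conclusion drawn from (S1) and (S2) still holds: with probability tending to one, all components but one have diameter $o(1)$.

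No component can lie in an open hemisphere. Otherwise its points would generate a pointed cone, and a point on an extreme ray could not be a positive combination of the other points of the component. There is therefore only one component. ∎
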